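# Sharp Design-Free Rates for Generalized Sparse Precision Matrix Selection in Multivariate Gaussian Random Fields

Claude

*Autonomous unpublished manuscript*

*Abstract:* The first stage of the Generalized Sparse Precision matrix Selection (GSPS) method is a graphical lasso whose weights are the distances between the data locations. We show that, for fields with exponential correlation, these weights make the required number of realizations independent of the number of locations and of their arrangement. With $N$ realizations and penalty level $\alpha$, the worst Bhattacharyya loss per location over all designs in a ball of $\mathbb R^d$, $d\ge2$, is $\sqrt\alpha+N^{-1}(\alpha\sqrt N)^{-d}$ up to powers of $\ln N$, whenever this quantity is at most one. The resulting optimal rate is $N^{-(d+2)/(4d+2)}$. Uniform consistency fails for the unweighted penalty, and it fails for GSPS at every other Matérn smoothness.

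## 1. Introduction

Gaussian Random Field (GRF) models are often fitted to a few realizations of a process measured at a great many locations. Scanned surfaces of manufactured parts and ensembles of computer simulations are typical examples. Two features make the precision matrix hard to estimate in this setting: **i**) the number of locations $n$ far exceeds the number of realizations $N$; **ii**) nearby locations carry almost identical values, so the covariance matrix can be arbitrarily ill-conditioned.

Davanloo Tajbakhsh, Aybat and del Castillo (2014, 2016) proposed the SPS method and its multivariate version, GSPS. The first stage is a graphical lasso in which each off-diagonal entry is weighted by the distance between its two locations, and each diagonal entry by the distance to the nearest neighbor. The error bound proved for GSPS holds for any nonnegative weights and only grows with them, so it does not say what the distances achieve. For exponential correlation on a regular grid in a fixed domain, it falls below the norm of the target only when $N\gtrsim n^{1+2/d}\ln n$.

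In this paper we ask whether, thanks to the distance weights, a single value of $N$ suffices for *every* design, however many locations it has and however they are placed.

Existing theory does not give such a statement. Risk bounds for the graphical lasso in information-theoretic losses (Chatterjee and Barron, 2014; Zhuang and Lederer, 2017) have the form $\sqrt{\ln n/N}$ times the entrywise $\ell_1$ norm of the precision matrix. That norm is unbounded over designs even for $n=2$. Kelner et al. (2019) learn certain ill-conditioned graphical models by other algorithms, with $N\gtrsim\ln n$. For random fields, Chen and Sanz-Alonso (2024) obtain a small relative spectral error by local regression, with $N\gtrsim(\ln n)^d$ and homogeneously scattered locations. One can also prescribe a sparsity pattern in advance, as in Derrickson et al. (2026), whereas GSPS optimizes over all entries.

We show that, within the Matérn family, the answer is yes exactly for exponential correlation. In that case we determine the worst-case loss per location for $d\ge2$, up to powers of $\ln N$. The upper bound rests on an oracle inequality that contains neither $\ln n$ nor a condition number, and that requires neither stationarity nor separability.

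Section 1.1 fixes the notation, and Section 2 describes the estimator and the loss. Section 3 gives the upper bounds, and Section 4 the matching negative results. Section 5 concludes. The longer proofs are in the appendix.

### 1.1. Notation

We write $\langle A,A'\rangle=\mathrm{Tr}(A^\top A')$ and $P[u]=u^\top Pu$. The entrywise product is $\circ$ and the entrywise absolute value is $|\cdot|$. The norms $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_{\max}$ are the Frobenius, spectral and largest-entry norms. An $np\times np$ matrix $A$ has $p\times p$ blocks $A^{ij}$. A set is $\ell$-separated if its points are at least $\ell$ apart.

The letters $K$ and $c$ denote positive constants that may change from line to line. They depend only on $d$, $p$, a confidence parameter $M>0$ and the model parameters ($\sigma$, or $\theta$ and $\Gamma^*$). They never depend on $n$, $N$, $\alpha$ or the design.

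## 2. Preliminaries: the first stage of GSPS

Let $\mathcal X\subset\mathbb R^d$ be the ball of diameter one centered at the origin; any bounded domain fits inside it after rescaling. Let $y:\mathcal X\to\mathbb R^p$ be a zero-mean GRF. A *design* is a set of $n\ge2$ distinct locations $x_1,\dots,x_n\in\mathcal X$, and $d_{ij}=\|x_i-x_j\|$.

We observe $N$ independent copies $y^{(r)}=[y_i^{(r)}]_{i=1}^n\in\mathbb R^{np}$ of $[y(x_i)]_{i=1}^n$. Their covariance matrix is $C^*$, the precision matrix is $P^*=(C^*)^{-1}$, and $S=\frac1N\sum_ry^{(r)}y^{(r)\top}$. Put
$$G_{ij}=d_{ij}\ \ (i\ne j),\qquad G_{ii}=\min_{j\ne i}d_{ij},\qquad \|P\|_G=\langle G\otimes\mathbf 1_p\mathbf 1_p^\top,|P|\rangle .$$
We study the first stage of GSPS without its optional eigenvalue constraints:
$$\hat P=\operatorname*{argmin}_{P\succ0}\ J_S(P)+\alpha\|P\|_G,\qquad J_S(P):=\langle S,P\rangle-\ln\det P. \tag{2.1}$$
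With $\hat C=\hat P^{-1}$, the optimality conditions give
$$\|\hat C^{ij}-S^{ij}\|_{\max}\le\alpha G_{ij},\qquad \langle S,\hat P\rangle+\alpha\|\hat P\|_G=np. \tag{2.2}$$

**Assumption 1.** The matrix $C^*$ is nonsingular, and for some $\sigma\ge1$ and all $x,x'\in\mathcal X$,
$$\sigma^{-1}I\preceq\mathrm{Cov}(y(x))\preceq\sigma I,\qquad \mathbb E\|y(x)-y(x')\|^2\le\sigma\|x-x'\|.$$

The main example is the separable exponential model
$$C^*=R\otimes\Gamma^*,\qquad R_{ij}=\rho(x_i,x_j)=e^{-\theta d_{ij}},\qquad \theta>0,\quad \Gamma^*\succ0. \tag{2.3}$$

For $P\succ0$, let $\lambda_1,\dots,\lambda_{np}$ be the eigenvalues of $C^*P$, and define
$$B(P)=\sum_j\ln\frac{(1+\lambda_j)^2}{4\lambda_j},\qquad L(P)=\sum_j(\lambda_j-1-\ln\lambda_j).$$
These are four times the Bhattacharyya divergence and twice the Kullback–Leibler divergence between the true and the fitted laws. Our loss is $B(\hat P)/n$. The function $B$ is unchanged when each $\lambda_j$ is replaced by $1/\lambda_j$, and
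$$B(P)\ge c\sum_j\min\{1,(\lambda_j-1)^2\}. \tag{2.4}$$
A small loss therefore means that all but a small fraction of the eigenvalues of $C^*\hat P$ are close to one.

We use two standard facts. First, the expectation of the square root of a likelihood ratio is the Bhattacharyya affinity. For fixed $P\succ0$ this reads
$$\mathbb E\exp\Big(\tfrac N4\big[B(P)-J_S(P)+J_S(P^*)\big]\Big)=1. \tag{2.5}$$
Second, for fixed symmetric $A$, Bernstein's inequality for weighted sums of $\chi^2$ variables gives
$$\Pr\Big(|\langle S-C^*,A\rangle|>\tfrac t{\sqrt N}\|C^{*1/2}AC^{*1/2}\|_F\Big)\le2e^{-c\min\{t^2,\,t\sqrt N\}}\le Ke^{-ct}. \tag{2.6}$$

Finally, we arrange the design by scales. Choose nested subsets $X_0\subset X_1\subset\cdots$ of the design, where $X_k$ is maximal among subsets whose points are more than $2^{-k}$ apart. Then $X_0$ is a single point, the *root*. The *level* of location $i$ is the first $k$ with $i\in X_k$, and we put $\ell_i=2^{-k}$. Each location of level $k\ge1$ is given a *parent* in $X_{k-1}$ within distance $2\ell_i$.

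## 3. Error bounds for arbitrary designs

The usual analysis of (2.1) takes $\alpha G_{ij}$ larger than the sampling error of $S^{ij}$. This forces $\alpha\to\infty$ as two locations merge. We show instead that the part of the error which the penalty does not dominate can be described with few bits per location. Put
$$w_*=1+\frac{(\ln N)^3}{\alpha\sqrt N}.$$

**Lemma 1.** *Suppose Assumption 1 holds, $N\ge K$ and $N^{-2}\le\alpha\le1$. There is a set $\Omega$ of samples, of probability at least $1-\frac12N^{-M}$, and a partition of $\Omega$ into at most $e^H$ classes, where $H=Knw_*^d\ln N$, with the following property. If $S$ and $S'$ come from samples in the same class, then*
$$|\langle S-S',P\rangle|\le\tfrac1N\langle S',P\rangle+\tfrac\alpha4\|P\|_G\qquad\text{for all }P\succeq0. \tag{3.1}$$

*Proof.* See the appendix.

**Theorem 2.** *Suppose Assumption 1 holds, $N\ge K$ and $N^{-2}\le\alpha\le1$. For every $n$ and every design, with probability at least $1-N^{-M}$,*
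$$B(\hat P)+\frac\alpha2\|\hat P\|_G\le\min_{Q\succ0}\big\{2L(Q)+\alpha\|Q\|_G\big\}+Kn\,\frac{w_*^d\ln N}{N}.$$

*Proof.* We follow the argument of Barron and Cover (1991). In each class of Lemma 1, fix one sample covariance matrix $S^\circ$ and set
$$f^\circ(P)=J_{S^\circ}(P)-B(P)+\tfrac\alpha4\|P\|_G,\qquad \mathcal P^\circ=\{P\succ0:\langle S^\circ,P\rangle+\alpha\|P\|_G\le2np\}.$$
The set $\mathcal P^\circ$ is bounded, and $-\ln\det P-B(P)=\ln\det C^*-2\sum_j\ln\frac{1+\lambda_j}2$. Hence $f^\circ$ is bounded below on $\mathcal P^\circ$. Choose $P^\circ\in\mathcal P^\circ$ at which $f^\circ$ is within $1/N$ of its infimum over that set.

The matrices $P^\circ$ form a nonrandom list of length at most $e^H$. By (2.5), Markov's inequality and a union bound, with probability at least $1-\frac14N^{-M}$ they all satisfy
$$J_S(P^\circ)-B(P^\circ)\ge J_S(P^*)-KH/N.$$

Suppose this holds and the sample lies in the class of $S^\circ$. By (2.2) and (3.1), $\hat P\in\mathcal P^\circ$. On $\mathcal P^\circ$ we have $|J_S(P)-J_{S^\circ}(P)|\le2np/N+\frac\alpha4\|P\|_G$. Therefore
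$$J_S(\hat P)-B(\hat P)+\tfrac\alpha2\|\hat P\|_G\ge f^\circ(\hat P)-\tfrac{2np}N\ge f^\circ(P^\circ)-\tfrac{3np}N\ge J_S(P^\circ)-B(P^\circ)-\tfrac{5np}N .$$
Let $Q$ be the nonrandom minimizer in the statement. The last two displays and the optimality of $\hat P$ give
$$B(\hat P)+\tfrac\alpha2\|\hat P\|_G\le J_S(Q)-J_S(P^*)+\alpha\|Q\|_G+KH/N.$$

Now $J_S(Q)-J_S(P^*)=L(Q)+\langle S-C^*,Q-P^*\rangle$. Treating separately the eigenvalues of $C^*Q$ below and above 2 shows that
$$\|C^{*1/2}(Q-P^*)C^{*1/2}\|_F\le K\big(\sqrt{L(Q)}+L(Q)\big).$$
By (2.6) with $t=K\sqrt{\ln N}$, the inner product is at most $L(Q)+K(\ln N)/N$ with probability at least $1-\frac14N^{-M}$. ∎

**Remark.** It is not enough to take $Q=P^*$. The proof of Theorem 6 exhibits planar designs on which model (2.3) has $\|P^*\|_G\ge cn^2/(\ln n)^2$. We construct $Q$ instead by truncating kriging weights, in the spirit of Vecchia (1988) and Schäfer, Katzfuss and Owhadi (2021).

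Let $z$ be a scalar zero-mean GRF with covariance $e^{-\theta\|x-x'\|}$, and write $z_j=z(x_j)$. Given a finite set $F$ of locations other than $x_0$, put $s^2=\mathrm{Var}(z_0\mid z_F)$. The *normalized residual* of $z_0$ given $z_F$ is the vector $v$ defined by
$$v^\top z=(z_0-\mathbb E[z_0\mid z_F])/s.$$
The identity (3.2) below plays the role that weighted integral identities play in Mayboroda and Maz'ya (2009, 2014) for polyharmonic functions on arbitrary domains.

**Lemma 3.** *For every $F$ and $\varrho>0$ there is a vector $\tilde v$, indexed by $F\cup\{0\}$, such that $|\tilde v_j|\le|v_j|$ for $j\in F$, $\tilde v_j=0$ when $\|x_j-x_0\|>2\varrho$, and*
$$\mathrm{Var}\big((v-\tilde v)^\top z\big)\le Ks^2/\varrho .$$

*Proof.* Translate and rescale so that $x_0=0$ and $\theta=1$. For $j,k\in F$, let $r_j=\|x_j\|$ and $A_{jk}=r_j+r_k-d_{jk}$. For a vector $a$, put $\mu=\sum_ja_j(\delta_{x_j}-\delta_0)$. The formula $\|x\|=c_d\int(1-\cos\omega^\top x)\|\omega\|^{-d-1}d\omega$ gives
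$$A[a]=c_d\int|\hat\mu(\omega)|^2\|\omega\|^{-d-1}d\omega\ge0 .$$

Fix a smooth function $0\le\eta\le1$ equal to one on the unit ball and zero outside the ball of radius two. Put $g_j=1-\eta(x_j/\varrho)$, so that $a^\top g=-\int\eta(\cdot/\varrho)\,d\mu$. By Fourier inversion and the Cauchy–Schwarz inequality, $(a^\top g)^2\le KA[a]/\varrho$. That is, $gg^\top\preceq(K/\varrho)A$.

Let $\zeta_j=z_j-e^{-r_j}z_0$ and $\Phi_{jk}=e^{A_{jk}}-1$. The $\zeta_j$ are uncorrelated with $z_0$, and $\mathrm{Cov}(\zeta_j,\zeta_k)=e^{-r_j-r_k}\Phi_{jk}$. Since $\mathrm{Cov}(v^\top z,\zeta_k)=-se^{-r_k}$, the vector $u_j=-v_je^{-r_j}$ solves $\Phi u=s\mathbf 1$.

Expanding the square verifies the identity
$$2(r_j+r_k)A_{jk}=A_{jk}^2+2r_jr_k+2x_j^\top x_k. \tag{3.2}$$
Multiply it entrywise by $\Psi=\sum_{m\ge0}A^{\circ m}/(m+1)!$, which satisfies $\Psi\succeq\mathbf 1\mathbf 1^\top$ and $A\circ\Psi=\Phi$. The Schur product theorem gives
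$$\big[2(r_j+r_k)\Phi_{jk}\big]_{j,k}\succeq A\circ\Phi+2rr^\top .$$
Evaluating both sides at $u$ yields
$$(A\circ\Phi)[u]\le4s\,r^\top u-2(r^\top u)^2\le2s^2.$$

Define $\tilde v$ by $\tilde v^\top z=v^\top z-\sum_{j\in F}g_jv_j\zeta_j$. Then $\tilde v_j=(1-g_j)v_j$ for $j\in F$, and
$$\mathrm{Var}\big((v-\tilde v)^\top z\big)=(gg^\top\circ\Phi)[u]\le(K/\varrho)(A\circ\Phi)[u]\le Ks^2/\varrho.\qquad∎$$

**Theorem 4.** *Under model (2.3), for every design and every $0<\alpha\le1$ there is $Q\succ0$ with*
$$2L(Q)+\alpha\|Q\|_G\le Kn\sqrt\alpha\,\ln(2/\alpha).$$

*Proof.* See the appendix.

Combining the two theorems gives the main upper bound. Define
$$\varepsilon(\alpha,N)=\sqrt\alpha+\frac1{N(\alpha\sqrt N)^d}.$$

**Theorem 5.** *Under model (2.3), let $N\ge K$ and $N^{-2}\le\alpha\le1$. For every $n$ and every design, with probability at least $1-N^{-M}$,*
$$\frac1n\big(B(\hat P)+\alpha\|\hat P\|_G\big)\le K(\ln N)^{3d+1}\,\varepsilon(\alpha,N).$$

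*Proof.* Insert Theorem 4 into Theorem 2, and use $1/N\le\sqrt\alpha$ and $\ln(2/\alpha)\le K\ln N$. ∎

**Remark.** An invertible linear change of coordinates alters $G$ by bounded factors. Theorems 4 and 5 therefore also hold for geometrically anisotropic exponential correlation, with constants depending on the anisotropy. For $d=1$ the matrix $R^{-1}$ is tridiagonal and $\|P^*\|_G\le Kn$, so $\sqrt\alpha$ can be replaced by $\alpha+1/N$.

### 3.1. Connection to the GSPS bounds

Davanloo Tajbakhsh et al. (2016) bound $\|\hat P-P^*\|_F$ by $2b^{*2}p(n+\|G\|_F)\alpha$, where $b^*\ge\|P^*\|_2$. They require $N\gtrsim\ln(np)$ and $\alpha\gtrsim\sqrt{\ln(np)/N}$. Theorem 5 measures the error relative to $P^*$ and per location. In that loss, the factors $n$, $b^*$ and $\|G\|_F$ disappear, and so do both requirements.

### 3.2. Choice of the penalty level

The choice $\alpha=N^{-1/2}$ gives the rate $N^{-1/4}$ up to logarithms. The two terms of $\varepsilon$ are equal at the much smaller value
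$$\alpha_N=N^{-\frac{d+2}{2d+1}},\qquad\text{where}\qquad\varepsilon(\alpha_N,N)=2N^{-\frac{d+2}{4d+2}} .$$
In the plane, $\alpha_N=N^{-4/5}$ and the rate is $N^{-2/5}$. This choice requires no knowledge of $n$, $\theta$ or $\Gamma^*$.

## 4. Worst-case designs

### 4.1. Sharpness of the rate

**Theorem 6.** *Under model (2.3), let $d\ge2$, $N\ge K$ and $N^{-2}\le\alpha\le1$. There is a design with $n\le N$ on which, with probability at least $1-N^{-M}$,*
$$\frac1nB(\hat P)\ge c\,(\ln N)^{-3d-6}\min\{1,\varepsilon(\alpha,N)\}.$$

*Proof.* See the appendix.

**Remark.** The term $\sqrt\alpha$ is attained on two close parallel transects, and the other term on a regular grid. Hence both rates in Section 3.2 are exact up to logarithms, and no penalty level in $[N^{-2},1]$ that depends only on $N$ gives a better exponent than $\alpha_N$. The worst case already occurs with no more locations than realizations.

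### 4.2. Necessity of matching the weights to the field

Replace each $G_{ij}$ in (2.1) by $G_{ij}^\beta$, where $0\le\beta<2$. Then $\beta=1$ is GSPS, and $\beta=0$ is the unweighted graphical lasso with penalized diagonal.

**Theorem 7.** *Let $C^*=R\otimes\Gamma^*$, where $R$ comes from a Matérn correlation function of smoothness $\nu\ne\beta/2$. Fix any $N$ and a set $\mathcal Y\subset\mathcal X\setminus\{0\}$ of $N+2$ points. On the design $\mathcal Y\cup\delta\mathcal Y$, the infimum of $B(\hat P)$ over all $\alpha>0$ and all samples tends to infinity as $\delta\to0$.*

*Proof.* In this proof, constants may depend on everything except $\delta$, $\alpha$ and the sample. Suppose $B(\hat P)$ stays bounded along a sequence $\delta\to0$. Then $cC^*\preceq\hat C\preceq KC^*$ along it.

Consider the first response on the cluster $s\mathcal Y$, for $s\in\{1,\delta\}$. Within this cluster all weights are of order $s^\beta$. Let $\gamma(s)$ be the variance of the increment between two given points of the cluster.

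The diagonal entry of $P^*$ at either point is the reciprocal of a conditional variance, so it is at least $1/\gamma(s)$. The second part of (2.2) then gives
$$\alpha s^\beta\le K\gamma(s).$$

The cluster has $N+2$ points, so it supports a unit vector $u$ whose entries sum to zero and which satisfies $Su=0$. The first part of (2.2) gives
$$C^*[u]\le K\hat C[u]\le K\alpha s^\beta .$$

For $s=1$ these inequalities force $c\le\alpha\le K$. Now take $s=\delta$. If $\beta<2\nu$, then $\gamma(\delta)=o(\delta^\beta)$, which contradicts the first inequality. If $\beta>2\nu$, then $\nu<1$ and $1-\rho(x,x')\sim c\|x-x'\|^{2\nu}$ at short distances. The kernel $-\|x-x'\|^{2\nu}$ is strictly conditionally positive definite, so $C^*[u]\ge c\delta^{2\nu}$. This contradicts the second inequality. ∎

**Remark.** The argument for $\beta<2\nu$ also covers the squared-exponential correlation used in the simulations of Davanloo Tajbakhsh et al. (2016). It concerns the first-stage estimate of the law of the field, and does not contradict good second-stage parameter estimates.

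## 5. Conclusions and future research

The distance weights of GSPS match the variogram of an exponential field. Because of this, the first stage is consistent uniformly over all designs. For $d\ge2$ its optimal worst-case rate is $N^{-(d+2)/(4d+2)}$, up to logarithms.

The lower bounds concern this estimator and are not minimax bounds over all procedures. The constants depend on $d$ and $p$, and the powers of $\ln N$ have not been optimized. We leave open the sharp rate for $d=1$, the analogue of Theorem 5 in Kullback–Leibler loss, and whether the weights $G_{ij}^{2\nu}$ give uniform consistency for the other values $\nu<1$.

## Appendix

### Proof of Lemma 1

**Step 0: links and paths.** We use a standard net construction; see Har-Peled and Mendel (2006). Call an ordered pair $e=(a,b)$ of distinct locations a *link* if its length $|e|:=d_{ab}$ is at most $20\min\{\ell_a,\ell_b\}$. A location and its parent form a link in either order.

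By packing, each location is the end with the smaller $\ell$ of at most $K$ links, so there are at most $Kn$ links. The ends of links of length at least $s$ lie in an $(s/20)$-separated set. Hence a ball of radius $\varrho$ contains at most $K(\varrho/s)^d$ links with length in $[s,2s]$.

For $i\ne j$, choose $m$ with $8\cdot2^{-m}\le d_{ij}<16\cdot2^{-m}$. Follow parents from $i$ and from $j$ until $X_m$ is first reached, at $a$ and $b$. Each chain has total length at most $2\cdot2^{-m}$, so $(a,b)$ is a link. This defines a path $\gamma_{ij}$ of links from $i$ through $a$ and $b$ to $j$. Summing a geometric series,
$$\sum_{e\in\gamma_{ij}}|e|^t\le Kd_{ij}^t/t\qquad(0<t\le1). \tag{A.1}$$

For two links $e$ and $f$, let $D_{ef}$ be the diameter of the set of their ends, and put $w_{ef}=D_{ef}/\sqrt{|e||f|}\ge1$. Then
$$\#\{(e,f):w_{ef}\le w\}\le Knw^d\qquad(w\ge1). \tag{A.2}$$
Indeed, fix the shorter link $e$. If $2^k|e|\le|f|\le2^{k+1}|e|$, then $f$ lies within distance $w2^{(k+1)/2}|e|$ of an end of $e$. There are at most $K(w2^{-k/2})^d$ such links, and we sum over $k\ge0$.

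**Step 1: a low-dimensional part and a remainder.** For signed measures $\mu,\mu'$ on the design, put
$$Z(\mu,\mu')=\sum_{i,j}\mu_i\mu'_j\,(S-C^*)^{ij}\in\mathbb R^{p\times p}.$$
Identify a link $(a,b)$ with $\delta_b-\delta_a$. Let $\gamma_{ij}$ consist of the links $e_s=(a_{s-1},a_s)$, $s\ge1$. Since $\delta_j=\delta_i+\sum_se_s$ and $\delta_i=\delta_{a_{s-1}}-\sum_{t<s}e_t$,
$$(S-C^*)^{ij}=Z(\delta_i,\delta_i)+\sum_sZ(\delta_{a_{s-1}},e_s)-\sum_{t<s}Z(e_t,e_s). \tag{A.3}$$
This also holds for $i=j$, with the empty path.

Let $\tau=1/\ln N$. Let $\kappa$ be a small constant, and let $K_0\ge3$ be a large constant chosen after $\kappa$. Call a pair $(e,f)$ *near* if $w_{ef}\le K_0w_*$. Call it *exceptional* if it is not near and
$$\|Z(e,f)\|_{\max}>\kappa\alpha\tau^2D_{ef}w_{ef}^{-\tau}.$$
Let $\mathcal E$ be the set of exceptional pairs.

Collect in $E^{ij}$ those terms of the last sum in (A.3), with their sign, that are neither near nor exceptional. By (A.1), for small enough $\kappa$,
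$$\|E^{ij}\|_{\max}\le\kappa\alpha\tau^2(Kd_{ij})^{1-\tau}\Big(\sum_{e\in\gamma_{ij}}|e|^{\tau/2}\Big)^2\le\frac\alpha{16}d_{ij}. \tag{A.4}$$
By (A.2), the other terms of (A.3) involve at most $Knw_*^d+|\mathcal E|$ distinct blocks, with coefficients determined by the design and $\mathcal E$. Thus $S-E$ lies in a linear space $\mathcal V_{\mathcal E}$, which depends on the sample only through $\mathcal E$ and has dimension at most $K(nw_*^d+|\mathcal E|)$.

We next bound $\mathcal E$. For $N\ge K$ we have $w_*\le N^2$, so $w_*^\tau\le e^2$. For a pair that is not near, the threshold divided by $\sqrt{|e||f|/N}$ is therefore
$$\kappa\alpha\sqrt N\tau^2w_{ef}^{1-\tau}\ge\kappa(\ln N)\,w_{ef}^{1-\tau}/w_*\ge c(\ln N)\sqrt{w_{ef}/w_*}.$$
By (2.6) and Assumption 1, the pair is exceptional with probability at most $KN^{-c\sqrt{w_{ef}/w_*}}$. For large $K_0$, (A.2) gives
$$\mathbb E\sum_{\mathcal E}\ln w_{ef}\le Kn\sum_{k\ge0}(2^{k+1}K_0w_*)^{d+1}N^{-c\sqrt{2^kK_0}}\le nN^{-M-1}.$$
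So, with probability at least $1-N^{-M-1}$,
$$|\mathcal E|\le\sum_{\mathcal E}\ln w_{ef}\le n. \tag{A.5}$$
The number of sets satisfying (A.5) is at most $e^{(d+1)n}\prod_{(e,f)}(1+w_{ef}^{-d-1})$, which is at most $e^{Kn}$ by (A.2).

**Step 2: a rough description of the sample.** For $P\succeq0$, put $\mathcal N_S(P)=\langle S,P\rangle+\|P\|_G$. We construct a short record of the sample that determines $\mathcal N_S$ up to a power of $N$.

For each link $e=(a,b)$ and each $r$, round the entries of $(y_b^{(r)}-y_a^{(r)})/(N\sqrt{|e|})$ to the nearest integers. Let $\xi$ be the resulting array. With probability at least $1-Ke^{-c\sqrt N}$, for all $i,j,r$,
$$\|y_i^{(r)}\|\le N,\quad S^{ii}\succeq\tfrac1{2\sigma}I,\quad \|y_i^{(r)}-y_j^{(r)}\|^2\le KN^2(\ln n)\,d_{ij},\quad \|\xi\|_1\le n. \tag{A.6}$$

For the first two bounds, let $a$ have level $k$ and parent $a'$, and let $c_1$ be a small constant. By Gaussian tails and (2.6), the inequalities
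$$\max_r\|y_a^{(r)}-y_{a'}^{(r)}\|\le c_1N2^{-k/4},\qquad \|Z(\delta_a,\delta_a)-Z(\delta_{a'},\delta_{a'})\|_{\max}\le c_12^{-k/4}$$
fail with probability at most $K\exp(-c\sqrt N2^{k/4})$. The root is treated in the same way, without the parent terms. Take a union bound using $|X_k|\le K2^{kd}$, and sum along parent chains.

For the third bound, a squared increment along a link $e$ exceeds $N^2(\ln n)|e|$ with probability at most $Kn^{-cN^2}$. Take a union bound over the at most $KnN$ increments, and apply (A.1) with $t=1/2$. The fourth bound follows from $\mathbb E\|\xi\|_1\le KnNe^{-cN^2}$.

Let $\Omega$ be the set where (A.5) and (A.6) hold. The *record* of a sample in $\Omega$ consists of $\mathcal E$ and $\xi$. If $n>N^2$, it also contains the integer parts of the entries of $2^{m/2}y_a^{(r)}/N$ for all $r$ and $a\in X_m$, where $m=\lceil\log_2\ln n\rceil$.

There are at most $2^n\binom{KnN+n}n\le(KN)^n$ choices of $\xi$. When the last part is present, it has at most $\exp(KN2^{md}m)\le e^{Kn}$ possible values. So there are at most $e^{Kn\ln N}$ records.

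Let $y$ and $y'$ be samples in $\Omega$ with the same record, and let $h=y^{(r)}-y'^{(r)}$. Then
$$\|h_i-h_j\|^2\le KN^2d_{ij},\qquad \|h_i\|^2\le KN^3/\ln n. \tag{A.7}$$
The first bound follows from the equality of the arrays $\xi$ and from (A.1). If $n>N^2$, the second follows from the first and the last part of the record. If $n\le N^2$, it follows from $\|h_i\|\le2N$.

We need a form of the IMS localization formula. Let $f=[f_i]\in\mathbb R^{np}$ have $\|f_i\|\le A$, and let the scalars $g_i$ satisfy $g_i^2\le\eta$ and $(g_i-g_j)^2\le\Lambda d_{ij}$. Write $gf=[g_if_i]$. Then, for $P\succeq0$,
$$P[gf]\le2\eta P[f]+\Lambda A^2\|P\|_G. \tag{A.8}$$
To see this, put $\bar g_i=(2\eta-g_i^2)^{1/2}$, so that $|\bar g_i-\bar g_j|\le|g_i-g_j|$. Then expand $P[gf]+P[\bar gf]$ using
$$g_ig_j+\bar g_i\bar g_j=2\eta-\tfrac12(g_i-g_j)^2-\tfrac12(\bar g_i-\bar g_j)^2 .$$

Let $\iota_u\in\mathbb R^{np}$ equal the coordinate vector $\mathbf e_u\in\mathbb R^p$ at every location. With $g_i^{(r)}=y_i^{(r)\top}(S^{ii})^{-1}\mathbf e_u$, we have $\iota_u=\frac1N\sum_rg^{(r)}y^{(r)}$. By (A.6), inequality (A.8) applies to each term with $A=N$, $\eta=KN^2$ and $\Lambda=KN^6\ln n$. By convexity,
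$$P[\iota_u]\le N^K(\ln n)\,\mathcal N_S(P),$$
and the same holds with $S'$.

Now write $h=\sum_uh_{\cdot u}\,\iota_u$ and apply (A.8) with (A.7). The factors $\ln n$ cancel, and we get $P[h]\le N^K\mathcal N_{S'}(P)$. Since $P[y^{(r)}]\le2P[y'^{(r)}]+2P[h]$, there is a constant $K_1$ such that
$$\mathcal N_S(P)\le N^{K_1}\mathcal N_{S'}(P)\qquad(P\succeq0) \tag{A.9}$$
for any two samples in $\Omega$ with the same record.

**Step 3: the classes.** Fix a record, and one sample covariance matrix $S^\bullet$ with that record. Define the seminorm
$$\|A\|_\bullet=\sup_{P\succeq0,\ P\ne0}|\langle A,P\rangle|/\mathcal N_{S^\bullet}(P).$$
For every sample with this record, $S-E\in\mathcal V_{\mathcal E}$, and $\|S-E\|_\bullet\le2N^{K_1}$ by (A.4) and (A.9).

Since $\dim\mathcal V_{\mathcal E}\le Knw_*^d$, the volume bound splits this ball into at most $\exp(Knw_*^d\ln N)$ pieces of diameter at most $N^{-K_1-3}$. A class is specified by a record and a piece. Within a class, (A.4) and (A.9) give
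$$|\langle S-S',P\rangle|\le N^{-3}\mathcal N_{S'}(P)+\tfrac\alpha8\|P\|_G .$$
Since $N^{-3}\le\alpha/8$, this implies (3.1). ∎

### Proof of Theorem 4

Embed $\mathbb R^d$ in $\mathbb R^D$, where $D$ is the least odd integer with $D\ge\max\{d,3\}$, and put $q=(D+1)/2$. On $\mathbb R^D$ the Fourier transform of $e^{-\theta\|x\|}$ is proportional to $(\theta^2+\|\omega\|^2)^{-q}$. Its reproducing kernel Hilbert space $\mathcal H$ is therefore the Sobolev space of order $q$, with
$$\langle f,g\rangle_{\mathcal H}=\sum_{k=0}^qc_k\int\nabla^kf\cdot\nabla^kg,\qquad c_k>0 .$$

Consider an $\ell$-separated set with $\ell\le1$. Let $\phi_j$ be a rescaled smooth bump with $\phi_j(x_j)=1$, supported in the open ball $\mathcal B_j$ of radius $\ell/2$ about $x_j$. Then $\|\phi_j\|_{\mathcal H}^2\le K\ell^{D-2q}=K/\ell$. For $f=\sum_ju_j\rho(\cdot,x_j)$ we have $u_j=\langle f,\phi_j\rangle_{\mathcal H}$, so
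$$u_j^2\le\frac K\ell\sum_{k\le q}\int_{\mathcal B_j}|\nabla^kf|^2 . \tag{A.10}$$
The balls are disjoint and $\|f\|_{\mathcal H}^2=R[u]$. Summing gives the classical bound
$$R\succeq c\ell I\quad\text{on an $\ell$-separated set.} \tag{A.11}$$

The next lemma shows that a whole group of residuals places no more squared weight on a distant shell than (A.11) allows for a single residual. Its proof iterates a Caccioppoli inequality, as in Bebendorf and Hackbusch (2003).

**Lemma 8.** *Let $F$ and $T$ be disjoint finite sets with $F\cup T$ $\ell$-separated, $\ell\le1$. Suppose $T$ is ordered and lies within distance $\varrho\le1$ of a point $x_*$. For $i\in T$, let $v_i=[v_{ij}]_j$ be the normalized residual of $z_i$ given the values on $F$ and on the predecessors of $i$ in $T$. With $F'=\{j\in F:4\varrho\le\|x_j-x_*\|\le11\varrho\}$,*
$$\sum_{i\in T}\sum_{j\in F'}v_{ij}^2\le K/\ell .$$

*Proof.* If $\ell>\varrho$, then $|T|\le K$ and (A.11) suffices. So assume $\ell\le\varrho$ and $F'\ne\emptyset$.

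The functions $f_i=\sum_jv_{ij}\rho(\cdot,x_j)$ are orthonormal in $\mathcal H$ and vanish on $F$. Let $\mathcal U$ be their span. For $0\le s\le2D$, define
$$A_s=\Big\{x\in\mathbb R^D:\ 2+\tfrac s{2D}<\tfrac{\|x-x_*\|}\varrho<13-\tfrac s{2D}\Big\},\qquad |f|_{m,s}^2=\sum_{k\le m}\varrho^{2(k-q)}\int_{A_s}|\nabla^kf|^2 .$$

Let $f\in\mathcal U$. It vanishes at a point of $F'$, and $|f(x)-f(x')|^2\le2\theta\|x-x'\|\,\|f\|_{\mathcal H}^2$. Hence $\varrho^{-2q}\int_{A_0}f^2\le K\|f\|_{\mathcal H}^2$. The interpolation inequality for intermediate derivatives on the annulus then gives
$$|f|_{q,0}\le K\|f\|_{\mathcal H}. \tag{A.12}$$

Let $\chi\ge0$ be smooth, supported in $A_s$ and equal to one on $A_{s+1}$, with $|\nabla^k\chi|\le K\varrho^{-k}$ for $k\le q$. Since $\chi f$ vanishes on $F\cup T$, we have $\langle f,\chi f\rangle_{\mathcal H}=0$. In the Leibniz expansion of this inner product, every term other than $c_q\int\chi|\nabla^qf|^2$ contains a derivative of $f$ of order less than $q$. Therefore
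$$|f|_{q,s+1}^2\le K|f|_{q,s}\,|f|_{q-1,s}. \tag{A.13}$$

By Weyl's law, the $m$-th nonzero Neumann eigenvalue of $A_s$ is at least $cm^{2/D}\varrho^{-2}$. Require every partial derivative of $f$ of order less than $q$ to be orthogonal to the first $m$ Neumann eigenfunctions on every $A_s$. This defines a subspace of $\mathcal U$ of codimension at most $Km$, on which $|f|_{q-1,s}\le Km^{-1/D}|f|_{q,s}$. On that subspace, (A.12) and $2D$ applications of (A.13) give
$$|f|_{q,2D}^2\le Km^{-2}\|f\|_{\mathcal H}^2.$$

By (A.12) and the Courant–Fischer theorem, the $m$-th largest eigenvalue of the quadratic form $|\cdot|_{q,2D}^2$ on $\mathcal U$ is at most $Km^{-2}$. Its trace $\sum_i|f_i|_{q,2D}^2$ is thus at most $K$. The balls $\mathcal B_j$, $j\in F'$, lie in $A_{2D}$, so (A.10) completes the proof. ∎

**Construction of $Q$.** Order the design by increasing level. Within a level, order the locations so that those in any one dyadic cube are consecutive. This is possible because dyadic cubes are nested or disjoint.

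Let $v_i$ be the normalized residual of $z_i$ given its predecessors, so that $R^{-1}=\sum_iv_iv_i^\top$. The support of $v_i$ is $\ell_i$-separated. The parent of $i$ precedes it, so the conditional variance is at most $K\ell_i$.

For an integer $t_0\ge K$, let $\tilde v_i$ be given by Lemma 3 with $\varrho=2^{t_0}\ell_i$; at the root, $\tilde v_i=v_i$. Then
$$\epsilon_i:=R[\tilde v_i-v_i]\le K2^{-t_0}\le\tfrac14.$$
Put $Q=\big(\sum_i\tilde v_i\tilde v_i^\top\big)\otimes(\Gamma^*)^{-1}$.

**The divergence.** Let $b_i=v_i^\top R(\tilde v_i-v_i)$. Then $b_i^2\le\epsilon_i$ and $\tilde v_{ii}=(1+b_i)v_{ii}$. Both families of vectors are triangular, so $Q\succ0$ and
$$L(Q)=p\sum_i\big(\epsilon_i+2b_i-2\ln(1+b_i)\big)\le3p\sum_i\epsilon_i\le Kn2^{-t_0}. \tag{A.14}$$

**The penalty.** Let $\mathcal S_0(i)=\{i\}$. For $t\ge1$, let $\mathcal S_t(i)$ be the set of predecessors $j$ of $i$ with $2^{t-1}\ell_i<d_{ij}\le2^t\ell_i$. The shells with $t\le t_0+1$ cover the support of $\tilde v_i$. Put
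$$a_t(i)=\sqrt{\ell_i}\sum_{j\in\mathcal S_t(i)}|\tilde v_{ij}|.$$
We claim that
$$\sum_ia_t(i)^2\le Kn(1+t). \tag{A.15}$$

For $t=0$ this follows from (A.11). Fix $t\ge1$ and a level $k$, and put $\varrho=2^{t-k}/10$. The shells are empty unless $\varrho\le1/5$. Group the locations of level $k$ by the dyadic cubes whose diameter lies in $(\varrho/2,\varrho]$.

Apply Lemma 8 to each nonempty group $T$, with $x_*$ the center of its cube and $F$ the set of all locations preceding $T$. For $i\in T$ we have $\mathcal S_t(i)\subset F'$. By $|\tilde v_{ij}|\le|v_{ij}|$ and the Cauchy–Schwarz inequality,
$$\sum_{i\in T}a_t(i)^2\le K|F'|.$$

It remains to sum $|F'|$ over the groups of all levels, of which there are at most $n$. The points of $F'$ with level at most $k-t$ are $10\varrho$-separated, so each group has at most $K$ of them. A given location has its level in $(k-t,k]$ for only $t$ values of $k$, and for each such $k$ it belongs to at most $K$ of the sets $F'$. Hence $\sum|F'|\le Kn(1+t)$, which proves (A.15).

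If $j\in\mathcal S_s(i)$ and $j'\in\mathcal S_t(i)$ with $s\le t$, then $G_{jj'}\le2^{t+1}\ell_i$; this includes the case $j=j'$. By (A.15) and the Cauchy–Schwarz inequality,
$$\|Q\|_G\le K\sum_{s\le t\le t_0+1}2^t\sum_ia_s(i)a_t(i)\le Knt_0^2\,2^{t_0}.$$
Combine this with (A.14), taking $2^{t_0}$ of order $\max\{K,\ \alpha^{-1/2}/\ln(2/\alpha)\}$. ∎

### Proof of Theorem 6

**Case 1: $\alpha\ge\alpha_N$.** Here $\varepsilon(\alpha,N)\le2\sqrt\alpha$. Let $m=\lceil\alpha^{-1/2}(\ln N)^{3d+4}\rceil$. Take the $n=2m\le N$ locations
$$x_{j\pm}=(jh,\pm h/2,0,\dots,0),\qquad 1\le j\le m,$$
where $h$ is small. By Theorem 5, with probability at least $1-N^{-M}$,
$$\|\hat P\|_G\le Km^2/(\ln N)^3. \tag{A.16}$$

Let $a$ be a unit eigenvector of $\Gamma^*$ with eigenvalue $\gamma$. Let $U$ have the orthonormal columns $2^{-1/2}(\delta_{j+}-\delta_{j-})\otimes a$. By reflection symmetry, the range of $U$ is invariant under $C^*$. Writing $U^\top C^*U=\gamma\theta h\,T_h$, we thus have $\gamma\theta h\,U^\top P^*U=T_h^{-1}$. As $h\to0$,
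$$T_h\to T=[t_{j-k}]_{j,k},\qquad t_k=\sqrt{k^2+1}-|k|,$$
and $t_k=\frac1{2|k|}+O(|k|^{-3})$ for $k\ne0$. By (A.11), $T\succeq cI$.

Put $\lambda=\ln m$ and $g=m^{-1/2}\mathbf 1$. Since $(T\mathbf 1)_j=\frac12\ln j+\frac12\ln(m+1-j)+O(1)$, the vector $r=Tg-\lambda g$ has $\|r\|\le K$. Therefore
$$g^\top T^{-1}g=\frac1\lambda-\frac{r^\top g}{\lambda^2}+\frac{r^\top T^{-1}r}{\lambda^2}\le\frac1\lambda+\frac K{\lambda^2}.$$

Next let $f_j=m^{-1/2}e^{\mathrm i\omega j}$ with $\omega=K_2/m\le1$, where $K_2\ge1$ is a constant to be chosen. Summation by parts over $k>1/\omega$ gives
$$f^*Tf=\sum_{k=1}^{m-1}\frac{\cos k\omega}k+O(1)\le\lambda-\ln K_2+K.$$
Hence
$$f^*T^{-1}f\ge\frac1{f^*Tf}\ge\frac1\lambda+\frac{\ln K_2-K}{\lambda^2}.$$
Choose $K_2$ large, and then $h$ small, so that
$$f^*T_h^{-1}f-g^\top T_h^{-1}g\ge2/\lambda^2,\qquad g^\top T_h^{-1}g\le2/\lambda. \tag{A.17}$$

Let $P\succ0$ be any matrix such that all eigenvalues of $C^*P$ are within $1/(8\lambda)$ of one, and put $A=\gamma\theta h\,U^\top PU$. Then $A$ lies between $(1\mp\frac1{8\lambda})T_h^{-1}$ in the semidefinite order, and (A.17) gives
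$$\frac1{\lambda^2}\le f^*Af-g^\top Ag=\frac1m\sum_{j,k}A_{jk}\big(\cos\omega(j-k)-1\big)\le\frac\omega m\sum_{j,k}|j-k|\,|A_{jk}|\le\frac K{m^2}\|P\|_G .$$
Taking $P=P^*$ proves the claim in the remark after Theorem 2.

Taking $P=\hat P$ would contradict (A.16), since $\lambda\le\ln N$ and $N\ge K$. So some eigenvalue of $C^*\hat P$ differs from one by more than $1/(8\lambda)$. By (2.4), $B(\hat P)\ge c/(\ln N)^2$. Dividing by $n=2m$ gives the stated bound.

**Case 2: $\alpha<\alpha_N$.** Here the second term of $\varepsilon(\alpha,N)$ dominates, and $1/(\alpha\sqrt N)\ge N^{3/(4d+2)}$. For a small constant $c_0$, let
$$b=\big\lfloor c_0\min\{N^{1/d},\,1/(\alpha\sqrt N)\}\big\rfloor .$$
Take a cubic grid in $\mathcal X$ with $n=b^d$ locations and spacing $h$. Then $np\le N/16$, and $n$ is at least a positive power of $N$. Write
$$C^{*-1/2}\hat CC^{*-1/2}=I+W+\Delta,\qquad W=C^{*-1/2}SC^{*-1/2}-I .$$
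We have $G_{ij}\le Kbh$, and $C^*\succeq chI$ by (A.11). So (2.2) gives
$$\|\Delta\|_F\le K\alpha bn\le Kc_0n/\sqrt N,$$
with $K$ independent of $c_0$.

We have $W=Y^\top Y/N-I$, where $Y$ is an $N\times np$ standard Gaussian matrix. Its singular values lie within $\sqrt{np}+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). Take $t=\sqrt N/4$. On this event the singular values lie in $[\frac12\sqrt N,\frac32\sqrt N]$, and $\|W\|_2\le2$.

Split the columns of $Y$ into two nearly equal parts $Y_1$ and $Y_2$, and let $\Pi$ project onto the range of $Y_1$. On the same event,
$$\|W\|_F^2\ge\|Y_1^\top Y_2\|_F^2/N^2\ge\|\Pi Y_2\|_F^2/(4N).$$
The variable $\|\Pi Y_2\|_F^2$ is $\chi^2$ with at least $n^2/5$ degrees of freedom. Hence, with probability at least $1-N^{-M}$, both $\|W\|_2\le2$ and $\|W\|_F^2\ge n^2/(40N)$.

For symmetric $A$, let $\psi(A)^2=\sum_j\min\{1,\lambda_j(A)^2\}$. By the Hoffman–Wielandt inequality, $\psi$ is 1-Lipschitz in the Frobenius norm. For small $c_0$,
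$$\psi(W+\Delta)\ge\tfrac12\|W\|_F-\|\Delta\|_F\ge cn/\sqrt N.$$
The eigenvalues of $I+W+\Delta$ are the reciprocals of those of $C^*\hat P$. So (2.4) and the symmetry of $B$ give
$$\frac1nB(\hat P)\ge\frac{cn}N\ge c\min\{1,\varepsilon(\alpha,N)\}.\qquad∎$$
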